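\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\tw}{\tilde\omega}
\newcommand{\hH}{\widehat H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ng}{N_{\rm gap}}
\newcommand{\Nr}{N_{\rm res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The oracle complexity of convex optimization with locally Lipschitz continuous gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

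\begin{abstract}
We study the minimization of $f+P$, where $f$ is convex on $\R^n$ with locally Lipschitz continuous gradient (LLCG) and $P$ is a known closed convex function. We assume that a solution lies within a known distance $R$ of the initial point, and that $\nabla f$ is $L(r)$-Lipschitz continuous on the ball of radius $r$ around this solution. The nondecreasing function $L$ is arbitrary. We determine how many evaluations of $f$ and $\nabla f$ a deterministic method needs when the dimension is unrestricted. For a small objective gap, our upper and lower bounds agree up to absolute constant factors in the count and in $R$. For a small residual, which is the verifiable criterion, they agree up to a further factor that is at most the fourth power of the logarithm of the count.

The two answers differ. The gap complexity is the smaller of an accelerated bound, which needs smoothness at distances comparable to $R$, and a bound that uses only smoothness near the solution. The residual complexity has three regimes, in which it depends on the Lipschitz constant far from the solution polynomially, polylogarithmically, and not at all. One method, which does not know $L$, attains all three. In particular, a verifiable solution can require the square of the number of evaluations needed for the corresponding gap, although both costs have the same order under global Lipschitz continuity.
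\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{prob}
F^*=\min_x\ \{F(x):=f(x)+P(x)\},
\end{equation}
where $f:\R^n\to\R$ is convex with locally Lipschitz continuous gradient (LLCG), $P$ is proper, closed and convex, and a solution $x^*$ exists. A point $x$ is an \emph{$\eps$-gap solution} if $F(x)-F^*\le\eps$, and an \emph{$\eps$-residual solution} if $\dist(0,\partial F(x))\le\eps$. The second property can be checked without knowing $F^*$.

Lu and Mei \cite{LM} showed that acceleration survives under LLCG. Their methods find an $\eps$-gap solution with $O(\eps^{-1/2})$ gradient evaluations, and an $\eps$-residual solution with $O(\eps^{-1/2}\log\eps^{-1})$. The hidden constants contain the square root of the Lipschitz constant of $\nabla f$ on a ball around $x^*$ that is large enough to hold all trial points. Analyses of adaptive methods without acceleration \cite{LTSP,MM} involve a constant of the same kind. The difficulty peculiar to LLCG sits in this constant, which can grow arbitrarily fast with the radius. We ask where smoothness is really needed, and how much a verifiable termination criterion really costs.

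Under global Lipschitz continuity with constant $\Lambda$, the answers are known. If $\|x^0-x^*\|\le R$, then an $\eps R$-gap solution and an $\eps$-residual solution both cost $\Theta(\sqrt{\Lambda R/\eps})$ evaluations \cite{KF,LOZ,Nem,Nes}. At the other extreme, for $P=0$, the normalized gradient method has a gap bound that depends only on the growth of $f$ near $x^*$ \cite{Gri,Nes,Ora}. Goujaud, Taylor and Dieuleveut \cite{GTD} proved that $1/k$ is the optimal gap rate when only a quadratic upper bound at $x^*$ is assumed. Their hard functions are nonsmooth, so their bound does not tell how the two kinds of information interact.

Much recent work bounds the Hessian by a function of the gradient norm or of the gap; see \cite{Lob,RFGS,Tyu} for upper and lower bounds. Such assumptions make $f$ uniformly smooth at all nearly optimal points. Under LLCG alone, nearly optimal points far from $x^*$ can have arbitrarily large curvature. For nonsmooth or stochastic problems with bounded gradients or bounded variance, recursive regularization finds nearly stationary points at the price of a cubed logarithm \cite{AZ,DD,Fos}, and some logarithmic dependence is necessary \cite{Fos,KS}. Those bounds are polynomial in the bound on the gradients or on the noise. Under LLCG, a gradient bound can be as large as the Lipschitz constant that we wish to avoid.

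We measure LLCG by a positive nondecreasing function $L$ on $(0,\infty)$, called a \emph{profile}, such that
\begin{equation}\label{profile}
\nabla f \text{ is $L(r)$-Lipschitz continuous on } \B(x^*,r)\quad\text{for every } r>0.
\end{equation}
By compactness, every instance of \eqref{prob} has a profile. Let
\begin{equation}\label{omega}
\omega(r)=\int_0^r(r-t)L(t)\,dt,
\end{equation}
and define radii $r_\delta,s_\eps>0$ by $\omega(r_\delta)=\delta$ and $\omega(s_\eps)=\eps s_\eps$. Our contributions are the following. They hold for every profile, in the nontrivial range of $\eps$, for deterministic methods in unrestricted dimension. In this summary, $\Lambda$ stands for $L(3R)$ in upper bounds and for $L(R/4)$ in lower bounds.

\begin{itemize}
\item Up to absolute constants, an $\eps$-gap solution costs
\[
\min\Big\{R\sqrt{\Lambda/\eps},\ (R/r_\eps)^2\Big\}
\]
evaluations (Theorems \ref{ub-gap} and \ref{lb-gap}). Thus only two scales matter: the whole ball, and a small neighborhood of the solution. Smoothness at intermediate distances cannot be exploited.

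\item With $Q=\Lambda R/\eps$, $K=(R/r_{\eps R})^2$ and $J=(R/s_\eps)^2$, an $\eps$-residual solution costs
\[
\Phi=\min\Big\{\sqrt Q,\ K\max\{1,\ln(Q/K^2)\}^2,\ J\Big\}
\]
evaluations, up to a factor $O(\ln^4(e+\Phi))$ (Theorems \ref{ub-res} and \ref{lb-res}). If the profile grows polynomially near the solution, this factor is at most of the order of $\ln^4\ln(e^e+Q)$. The upper bound is attained by a method with a verifiable termination criterion that needs $R$ and $\eps$ but not $L$.
\end{itemize}

To our knowledge, neither characterization was known. The lower bounds are the main part of the work. They rest on a way of embedding a hard function into the class of any given profile, and on a hierarchy of kinks that is compatible with smoothness near the solution.

Subsection \ref{notation} fixes the model. Section \ref{upper} presents the methods, and Section \ref{lower} gives the lower bounds and some examples. Proofs are collected in Section \ref{proofs}, and Section \ref{conclude} lists what remains open.

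\subsection{Notation and terminology}\label{notation}

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, $\B(x,r)$ for a closed Euclidean ball, $e_t$ for a coordinate vector, and $t_+=\max\{t,0\}$. The point $\prox_{\lambda P}(x)$ minimizes $\lambda P(\cdot)+\frac12\|\cdot-x\|^2$. The letters $c_0$ and $c_1$ denote positive absolute constants. Since $\omega'$ is convex and vanishes at $0$,
\begin{equation}\label{scale}
\omega'(\lambda r)\ge\lambda\omega'(r),\qquad \omega(\lambda r)\ge\lambda^2\omega(r),\qquad r\omega'(r)\ge2\omega(r)\qquad(\lambda\ge1,\ r\ge0).
\end{equation}

\begin{defi}
Fix a profile $L$ and $R>0$. An \emph{instance} is a problem \eqref{prob}, in any dimension, with a point $x^0\in\dom P$, such that some solution $x^*\in\B(x^0,R)$ satisfies \eqref{profile}. A \emph{method} is deterministic, may use $n,P,x^0,R,L,\eps$ freely, and receives $(f(x),\nabla f(x))$ when it queries $x$. We let $\Ng(\eps)$, respectively $\Nr(\eps)$, be the least $N$ for which some method has an $\eps$-gap, respectively $\eps$-residual, solution among its first $N$ queries on every instance.
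\end{defi}

For the gap we assume $\eps\le\omega(R)$, and for the residual $\eps R\le\omega(R)$. For larger $\eps$, our upper bounds at these thresholds show that $O(1)$ queries suffice. In statements about the residual we use
\begin{equation}\label{Phi}
\begin{gathered}
K=(R/r_{\eps R})^2,\qquad J=(R/s_\eps)^2,\qquad Q=\Lambda R/\eps,\\
M=\max\{1,\ln(Q/K^2)\},\qquad \Phi=\min\{\sqrt Q,\ KM^2,\ J\},
\end{gathered}
\end{equation}
with $\Lambda$ specified each time. Note that $1\le K\le J$.

\section{First-order methods for convex optimization with LLCG}\label{upper}

In this section and in its proofs, we add the indicator function of $\B(x^0,2R)$ to $P$ and keep the names $P$ and $F$. Then $x^*$ is still a solution and $\dom P\subseteq\B(x^*,3R)$. Gap solutions are unaffected. Moreover, an $\eps/4$-residual solution $y$ of the restricted problem is an $\eps$-residual solution of the original one. To see this, write a subgradient at $y$ as $w=w'+\xi$, with $w'$ a subgradient of the original objective and $\xi$ normal to the ball. Then $R\|\xi\|\le\ip{\xi}{y-x^*}\le\ip{w}{y-x^*}\le3R\|w\|$, so $\|w'\|\le4\|w\|$.

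We use the accelerated proximal gradient (APG) method \cite[Algorithm 1]{Tse08} through the following standard guarantee. Let $\psi$ be proper, closed and convex, let $\nabla f$ be $\hat L$-Lipschitz continuous on $\dom\psi$, and let $y$ minimize $f+\psi$. Then $j$ iterations with constant $\hat L$, started at $x\in\dom\psi$, use $j$ gradients and return $x^+$ with
\begin{equation}\label{apg}
(f+\psi)(x^+)-(f+\psi)(y)\le 2\hat L\|x-y\|^2/j^2.
\end{equation}

\subsection{A method without a termination criterion}\label{upper1}

The first method normalizes a step of Tseng's type \cite{Tse00}, in which only half of the usual correction is applied.

\begin{algorithm}[H]
\caption{A normalized method for problem \eqref{prob}}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE an integer $k\ge1$ and $\lambda\in(0,\infty]$. Put $\rho=2R/\sqrt k$.
\FOR{$t=0,\dots,k-1$}
\STATE Find a minimizer $u^t$ of $\ip{\nabla f(x^t)}{\cdot}+P$ over $\B(x^t,\rho)$, and $\xi^t\in\nabla f(x^t)+\partial P(u^t)$ with $\ip{\xi^t}{x^t-u^t}=\rho\|\xi^t\|$.
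\STATE Put $\Delta^t=\nabla f(u^t)-\nabla f(x^t)$, $\sigma_t=\|\xi^t\|+\|\Delta^t\|$, $\alpha_t=\min\{\rho/\sigma_t,\ \lambda-\sum_{i<t}\alpha_i\}$.
\STATE Let $x^{t+1}$ be the projection of $x^t-\alpha_t(\xi^t+\Delta^t/2)$ onto the closure of $\dom P$.
\STATE If $\sum_{i\le t}\alpha_i=\lambda$, return $\bar x=\lambda^{-1}\sum_{i\le t}\alpha_iu^i$ and $\bar v=\lambda^{-1}\sum_{i\le t}\alpha_i(\nabla f(x^i)+\Delta^i/2)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rem}
The vector $\xi^t$ comes from the optimality condition in step 2, which holds because the interior of the ball meets $\dom P$. We have $\xi^t+\Delta^t\in\partial F(u^t)$, so $\sigma_t$ bounds the residual at $u^t$. If $\sigma_t=0$, then $u^t$ is a solution and we stop. This case is ignored below.
\end{rem}

The next result is proved in Subsection \ref{pf1}. For $P=0$, its gap estimate has the form known for the normalized gradient method \cite{Gri,Nes}.

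\begin{thm}\label{ub-gap}
With $\lambda=\infty$, Algorithm \ref{alg1} satisfies
\begin{equation}\label{rate1}
\min_{0\le t<k}\ \{F(u^t)-F^*+\rho\sigma_t/4\}\le\omega(8R/\sqrt k).
\end{equation}
Moreover, $\Ng(\eps)\le c_1\min\{R\sqrt{L(3R)/\eps},\ (R/r_\eps)^2\}$ for $0<\eps\le\omega(R)$.
\end{thm}

\subsection{A method with a termination criterion}\label{upper2}

We measure stationarity at scale $\lambda>0$ by
\[
\cD_\lambda(x)=\frac2\lambda\max_y\Big\{F(x)-F(y)-\frac{\|y-x\|^2}{2\lambda}\Big\}.
\]
A small gap makes $\cD_\lambda$ small for large $\lambda$. A small residual follows once $\cD_\lambda$ is small for $\lambda$ near $1/L(3R)$. The next two procedures decrease $\lambda$ while keeping $\cD_\lambda$ under control. The first aggregates gradients, in the spirit of Wolfe \cite{Wol}, and its progress depends only on the profile near $x^*$. The second uses increasing regularization, an idea taken from \cite{AZ,LOZ}. Put
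\[
\be=\eps/200,\qquad\lambda_0=R/\be.
\]

\begin{algorithm}[H]
\caption{Scale reduction by averaging}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $x\in\dom P$, $v\in\R^n$ and an integer $k\ge1$. Put $\lambda=\lambda_0$.
\FOR{$t=0,\dots,k-1$}
\STATE $y=\prox_{\lambda P}(x-\lambda v)$, \ $g=\nabla f(y)$, \ $\beta=\be/(2\be+\sqrt k\,\|g-v\|)$.
\STATE $(x,v,\lambda)\leftarrow(1-\beta)(x,v,\lambda)+\beta(y,g,0)$.
\ENDFOR
\STATE Return $(x,\lambda)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Scale reduction by acceleration}\label{alg3}
\begin{algorithmic}[1]
\REQUIRE $x\in\dom P$, $\lambda>0$ and $k=4^{I+1}$ with an integer $I\ge0$. Put $\hat L=k^2/\lambda$.
\FOR{$i=0,\dots,I-1$}
\STATE Starting at $x$, apply $16k/2^i$ APG iterations with constant $\hat L$ and $\psi=P+\|\cdot-x\|^2/(2\lambda)$. Replace $x$ by the result and $\lambda$ by $\lambda/16$.
\ENDFOR
\STATE Return $y=\prox_{P/\hat L}(x-\nabla f(x)/\hat L)$ and $w=\hat L(x-y)+\nabla f(y)-\nabla f(x)$.
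\end{algorithmic}
\end{algorithm}

The output of Algorithm \ref{alg3} satisfies $w\in\partial F(y)$ whether or not $\hat L$ is a valid Lipschitz constant. We can therefore try three strategies with a growing budget.

\begin{algorithm}[H]
\caption{A method with a termination criterion for problem \eqref{prob}}\label{alg4}
\begin{algorithmic}[1]
\REQUIRE $x^0$, $R$ and $\eps$.
\FOR{$k=4,16,64,\dots$}
\STATE Run Algorithm \ref{alg1} with $(k,\infty)$. If some $\sigma_t\le\eps/4$, output $u^t$ and stop.
\STATE Apply $k$ APG iterations to $F$ from $x^0$ with constant $k^2/\lambda_0$, obtaining $x$. Run Algorithm \ref{alg3} with $(x,\lambda_0,k)$. If $\|w\|\le\eps/4$, output $y$ and stop.
\STATE Run Algorithm \ref{alg1} with $(k,\lambda_0)$. If it returns $(\bar x,\bar v)$, run Algorithm \ref{alg2} with $(\bar x,\bar v,k)$, and then Algorithm \ref{alg3} with the resulting $(x,\lambda)$ and $k$. If $\|w\|\le\eps/4$, output $y$ and stop.
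\ENDFOR
\end{algorithmic}
\end{algorithm}

The complexity of this method is established in Subsection \ref{pf2}.

\begin{thm}\label{ub-res}
Let $0<\eps R\le\omega(R)$, and define $\Phi$ by \eqref{Phi} with $\Lambda=L(3R)$. On every instance, Algorithm \ref{alg4} outputs an $\eps$-residual solution of the original problem \eqref{prob} after at most $c_1\Phi$ evaluations of $\nabla f$. In particular, $\Nr(\eps)\le c_1\Phi$.
\end{thm}

\begin{rem}
Algorithm \ref{alg4} uses neither the profile nor values of $f$. Unlike the methods of \cite{LM}, it needs the bound $R$. For each gradient it solves $O(1)$ subproblems that involve only $P$: a projection, or the minimization of $P$ plus a linear or isotropic quadratic function over at most two balls. These can cost more than one proximal evaluation, and we do not count their cost.
\end{rem}

\section{Lower complexity bounds}\label{lower}

Both lower bounds hold already for $P=0$, in a dimension proportional to the number of queries. Their proofs are given in Subsections \ref{pf3} and \ref{pf4}.

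\begin{thm}\label{lb-gap}
For every profile and $0<\eps\le\omega(R)$,
\[
\Ng(\eps)\ge c_0\min\{R\sqrt{L(R/4)/\eps},\ (R/r_\eps)^2\}.
\]
\end{thm}

\begin{thm}\label{lb-res}
Take any profile and $0<\eps R\le\omega(R)$. Use \eqref{Phi} with $\Lambda=L(R/4)$, and put
\[
\vartheta=\ln\Big(e+\min\Big\{\Phi,\ \frac{\omega(r_{\eps R})}{\omega(r_{\eps R}/M)}\Big\}\Big).
\]
Then
\[
\Nr(\eps)\ge c_0\min\{\sqrt Q,\ K+KM^2/\vartheta^4,\ J\}\ge c_0\,\Phi/\vartheta^4 .
\]
\end{thm}

\begin{rem}
(i) The upper bounds use $L(3R)$ and the lower bounds use $L(R/4)$. This is immaterial if the two are comparable. In general it amounts to a constant factor in $R$: by \eqref{scale}, replacing $R$ by $12R$ changes $K$ and $J$ only by constant factors.

(ii) If $\omega(r)/r^p$ is nonincreasing on $(0,r_{\eps R}]$, then $\vartheta\le\ln(e+M^p)$. This is the polynomial growth referred to in the introduction. It places no restriction on $L$ at larger distances.
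\end{rem}

\begin{rem}[Examples]
(i) Let $L=\ell$ on $(0,R/8]$ and $L=\Lambda\ge\ell$ beyond, and let $\eps\le\ell R/128$. Then $K=\ell R/(2\eps)$ and $J=K^2$. Hence $\Ng(\eps R)=\Theta(\min\{\sqrt Q,K\})$, while $\Nr(\eps)$ equals
\[
\min\{\sqrt Q,\ KM^2,\ K^2\}
\]
up to a factor $O(\ln^4(e+M))$. For all sufficiently large $\Lambda$, the gap costs $\Theta(K)$ and the residual costs $\Theta(K^2)$. In particular, no accelerated bound can depend on $\ell$, $R$ and $\eps$ alone.

(ii) Let $L(r)=r^q$ with $q>2$, let $R=1$, and let $\eps\to0$. The gap costs $\Theta(\eps^{-2/(q+2)})$, which is of lower order than $\eps^{-1/2}$. The residual costs $\eps^{-2/(q+2)}\ln^2(1/\eps)$ up to a factor $O(\ln^4\ln(1/\eps))$. The constants here depend on $q$.

(iii) Let $L(r)=e^r$, $\eps=1$ and $R\to\infty$. The bounds of \cite{LM} are at least exponential in $R$, whereas both complexities are $\Theta(R^2)$.
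\end{rem}

\section{Proof of the main results}\label{proofs}

\subsection{Proof of the main result in Subsection \ref{upper1}}\label{pf1}

Let $\ell_x$ be the linearization of $f$ at $x$. For an affine function $b\le f$, put $S(b)=f(x^*)-b(x^*)\ge0$. Smoothness near $x^*$ enters the upper bounds only through the next lemma.

\begin{lemma}\label{cut}
If $b,b'\le f$ are affine with slopes $v,v'$, then $r\|v-v'\|\le S(b)+S(b')+2\omega(r)$ for all $r>0$.
\end{lemma}

\begin{proof}
For a unit vector $u$, integrating \eqref{profile} twice along a ray gives
\[
b(x^*+ru)\le f(x^*+ru)\le f(x^*)+r\ip{\nabla f(x^*)}{u}+\omega(r).
\]
Thus $r\|v-\nabla f(x^*)\|\le S(b)+\omega(r)$. Add the same inequality for $b'$.
\end{proof}

\begin{lemma}\label{step}
In Algorithm \ref{alg1}, let $b_t=(\ell_{x^t}+\ell_{u^t})/2$. Then, for all $y\in\dom P$,
\begin{align}
2\alpha_t\big(F(u^t)-b_t(y)-P(y)\big)&\le\|x^t-y\|^2-\|x^{t+1}-y\|^2+3\rho^2,\label{step1}\\
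2\alpha_t\big(F(u^t)-F^*-\omega(4\rho)\big)+\alpha_t\rho\sigma_t&\le\|x^t-x^*\|^2-\|x^{t+1}-x^*\|^2.\label{step2}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $t$. The affine function $h(y)=b(y)+P(u)+\ip{\xi-\nabla f(x)}{y-u}$ lies below $b+P$ and has slope $w=\xi+\Delta/2$. By convexity, $f(u)-\ell_x(u)\le\ip{\Delta}{u-x}\le\rho\|\Delta\|$. Hence $h(u)\ge F(u)-\rho\|\Delta\|/2$, and
\begin{equation}\label{wcut}
\ip{w}{x-y}=\ip{w}{x-u}+h(u)-h(y)\ge F(u)-b(y)-P(y)+\rho\|\xi\|-\rho\|\Delta\|.
\end{equation}
Since $\|w\|\le\sigma$, $\alpha\sigma\le\rho$ and projections are nonexpansive,
\[
2\alpha\ip{w}{x-y}\le\|x-y\|^2-\|x^{t+1}-y\|^2+\alpha\rho\sigma.
\]
These two inequalities give \eqref{step1}. By Lemma \ref{cut} with $r=4\rho$, we have $S(b)\ge2\rho\|\Delta\|-\omega(4\rho)$. So for $y=x^*$ the right side of \eqref{wcut} is at least $F(u)-F^*-\omega(4\rho)+\rho\sigma$, which gives \eqref{step2}.
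\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ub-gap}}]
With $\lambda=\infty$ we have $\alpha_t\sigma_t=\rho$. If \eqref{rate1} failed, the left side of \eqref{step2} would exceed $\rho^2/2$ for every $t$. Summation would give $2R^2=k\rho^2/2\le R^2$, which is false. Thus $k\ge64(R/r_\eps)^2$ iterations produce an $\eps$-gap solution. The other bound follows from \eqref{apg} with $\hat L=L(3R)$. Both terms of the minimum are at least $1$, so rounding only affects the constant.
\end{proof}

\subsection{Proof of the main result in Subsection \ref{upper2}}\label{pf2}

We prove one lemma for each of the three procedures. For an affine function $b\le f$, let
\[
\cE_\lambda(x,b)=\frac2\lambda\max_y\Big\{F(x)-b(y)-P(y)-\frac{\|y-x\|^2}{2\lambda}\Big\}\ \ge\ \cD_\lambda(x).
\]

\begin{lemma}\label{start}
If $\omega(8R/\sqrt k)\le\be R$, then Algorithm \ref{alg1} with $(k,\lambda_0)$ returns a pair $(\bar x,\bar v)$, and $\bar v$ is the slope of an affine function $b\le f$ with $\cE_{\lambda_0}(\bar x,b)\le20\be^2$.
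\end{lemma}

\begin{proof}
If no pair were returned, all $k$ steps would have $\alpha_t\sigma_t=\rho$. Summing \eqref{step2} would give $4R^2=k\rho^2\le R^2+2\lambda_0\omega(4\rho)\le3R^2$, which is false.

Let $b=\lambda_0^{-1}\sum_t\alpha_tb_t$, and let $x'$ be the last iterate. Summing \eqref{step1} and using the convexity of $F$, we get
\begin{align*}
\lambda_0^2\,\cE_{\lambda_0}(\bar x,b)&\le12R^2+\max_y\{\|x^0-y\|^2-\|x'-y\|^2-\|y-\bar x\|^2\}\\
&=12R^2+\|x^0-\bar x\|^2-\|x'-\bar x\|^2+\|x^0-x'\|^2\le20R^2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{average}
Let $\be R\le\omega(R)$. Suppose that the input $v$ of Algorithm \ref{alg2} is the slope of an affine function $b\le f$ with $\cE_{\lambda_0}(x,b)\le20\be^2$. Then the output satisfies
\[
\cD_\lambda(x)\le21\be^2,\qquad \lambda\le2\lambda_0\exp\big(-r_{\be R}\sqrt k/(54R)\big).
\]
\end{lemma}

\begin{proof}
Consider one iteration, and mark updated quantities by primes. Put $b'=(1-\beta)b+\beta\ell_y$, which lies below $f$ and has slope $v'$. Let $w=(x-y)/\lambda$, so that $w-v\in\partial P(y)$. The function $h(u)=b(u)+P(y)+\ip{w-v}{u-y}$ lies below $b+P$ and has slope $w$. The maximum defining $\cE_\lambda(x,b)$ is attained at $y$, so
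\begin{equation}\label{Eform}
\cE_\lambda(x,b)=\frac2\lambda\big(F(x)-h(x)\big)+\|w\|^2.
\end{equation}
Next, $h'=h+\beta(\ell_y-b)$ lies below $b'+P$ and has slope $w+\beta(g-v)$. We have $x'-x=-\beta\lambda w$, $x'-y=(1-\beta)\lambda w$ and $F(x')\le(1-\beta)F(x)+\beta F(y)$. Substitution gives
\[
F(x')-h'(x')\le(1-\beta)\big(F(x)-h(x)-\beta\lambda\ip{g-v}{w}\big).
\]
Since $\lambda'=(1-\beta)\lambda$, it follows that
\[
\cE_{\lambda'}(x',b')\le\frac2{\lambda'}\big(F(x')-h'(x')\big)+\|w+\beta(g-v)\|^2\le\cE_\lambda(x,b)+\beta^2\|g-v\|^2.
\]
By the choice of $\beta$, we have $\beta\|g-v\|=(1-2\beta)\be/\sqrt k$. Hence $\cE_\lambda(x,b)\le21\be^2$ throughout, which proves the first claim.

By \eqref{Eform}, at every stage, including the last,
\[
S(b)\le F(x)-h(x^*)=F(x)-h(x)+\ip{w}{x-x^*}\le\tfrac{21}2\lambda_0\be^2+3\sqrt{21}\,\be R\le25\be R.
\]
Let $r=r_{\be R}\le R$. Lemma \ref{cut} and the identity $\beta S(\ell_y)=S(b')-(1-\beta)S(b)$ yield
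\[
r(1-2\beta)\be/\sqrt k=r\beta\|g-v\|\le S(b')-S(b)+52\be R\beta.
\]
Summing over the iterations gives $r\sqrt k\le25R+54R\sum\beta$. The second claim follows because the final $\lambda$ is at most $\lambda_0\exp(-\sum\beta)$.
\end{proof}

\begin{lemma}\label{finish}
If the input of Algorithm \ref{alg3} satisfies $\cD_\lambda(x)\le21\be^2$ and $k^2\ge\lambda L(3R)$, then its output satisfies $\|w\|\le\eps/4$.
\end{lemma}

\begin{proof}
At stage $i$ we have $\hat L\lambda=k^2/16^i$. Let $u=\prox_{\lambda F}(x)$ and $\xi=(x-u)/\lambda\in\partial F(u)$. The subgradient inequality gives $\|\xi\|^2\le\cD_\lambda(x)$. By \eqref{apg}, the result $x^+$ solves the regularized problem to accuracy $\delta=2\hat L\lambda^2\|\xi\|^2\,4^i/(16k)^2$. Expanding the regularizer around $u$ shows that $F(x^+)-F(u)-\ip{\xi}{x^+-u}\le\delta$. Thus $F\ge F(x^+)-\delta+\ip{\xi}{\cdot-x^+}$, and
\[
\cD_{\lambda/16}(x^+)\le\|\xi\|^2+32\delta/\lambda\le(1+4^{-i-1})\cD_\lambda(x).
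\]
After the loop, therefore, $\lambda=16/\hat L$ and $\cD_\lambda(x)\le21e^{1/3}\be^2\le30\be^2$. The last step satisfies $F(y)\le F(x)-\hat L\|y-x\|^2/2$, so $\cD_\lambda(x)\ge\frac{15}{256}\hat L^2\|y-x\|^2$. Hence $\|w\|\le2\hat L\|y-x\|\le46\be\le\eps/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ub-res}}]
Any output is an $\eps/4$-residual solution of the restricted problem, and hence an $\eps$-residual solution of the original one. Round $k$ uses $O(k)$ gradients, and $\Phi\ge1$. It suffices to show that the method stops as soon as $k$ exceeds a constant multiple of one of the three terms of $\Phi$.

If $k\ge512^2J$, then $4\rho\le s_\eps/64$. By \eqref{rate1} and \eqref{scale}, some $\sigma_t\le16\,\omega(4\rho)/(4\rho)\le\eps/4$. So step 2 succeeds.

If $k^2\ge200Q=\lambda_0L(3R)$, then \eqref{apg} gives $F(x)-F^*\le2R^2/\lambda_0$ in step 3. Thus $\cD_{\lambda_0}(x)\le4\be^2$, and step 3 succeeds by Lemma \ref{finish}.

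Finally, let $k\ge54^2\cdot200KM^2$. By \eqref{scale}, $(R/r_{\be R})^2\le200K$. So Lemmas \ref{start} and \ref{average} apply in step 4, and they give $\lambda L(3R)\le400Qe^{-M}\le400K^2\le k^2$. Step 4 then succeeds by Lemma \ref{finish}.
\end{proof}

\subsection{Proof of Theorem \ref{lb-gap}}\label{pf3}

From now on $P=0$ and $x^0=0$. Put $\Lambda_0=L(R/4)/5$, $\tilde L=L/65$ and $\tw=\omega/65$, and let $\tw^*$ be the conjugate of $\tw$ on $[0,\infty)$. If $y=\tw'(r)$, then $\tw^*(y)=ry-\tw(r)\in[ry/2,\,ry]$ by \eqref{scale}. Hence, for $y\ge0$ and $r>0$,
\begin{equation}\label{conj}
y\le\tw'(r)\ \Longrightarrow\ \tw^*(y)\le ry,\qquad\quad \tw^*(y)\le ry/2\ \Longrightarrow\ y\le\tw'(r).
\end{equation}

The next lemma turns a nonsmooth hard function into an instance with profile $L$. It adds a hidden coordinate along which the amount of smoothing grows. The method sees only a Moreau envelope with a tiny parameter, while the solution lies in a much smoother region. The use of a resisting oracle and of local smoothing follows \cite{GN,NY}.

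\begin{lemma}\label{embed}
Let $N\ge1$ be an integer and $0<a\le R/(8\sqrt N)$. Let $\varphi(x)=\max_{(g,c)\in C}\{\ip gx+c\}$, where $C\subset\R^N_+\times\R$ is compact, convex, contains $0$, and satisfies
\begin{equation}\label{slack}
\max\{c,\ \tw^*(\|g\|)\}\le a\|g\|_1\qquad\text{for all }(g,c)\in C.
\end{equation}
Put $\delta=\max_C\|g\|/\Lambda_0$, and call $y\in\R^N$ \emph{$i$-admissible} if $-\delta\le y_j\le0$ for all $j\ge i$. Suppose that, for each $i\le N$, all subgradients of $\varphi$ at $i$-admissible points vanish in the coordinates $j>i$.

Then for every method there is an instance in $\R^{2N+1}$ with the following property. For each $i\le N$, the $i$th query has gap at least $\varphi(y)$ and gradient norm $\|g\|$, for some $i$-admissible $y$ and some $g\in\partial\varphi(y)$.
\end{lemma}

\begin{proof}
\emph{The function.} Let $w=(a,\dots,a)$, so $\|w\|\le R/8$, and let $B(g)=\ip gw-\tw^*(\|g\|)$. On $C$, \eqref{slack} and \eqref{conj} give $0\le B(g)\le R\|g\|/8$ and $\|g\|\le\tw'(R/4)$. The latter implies $\|\nabla B(g)\|\le R/8+R/4\le R/2$. Let $\tau(\zeta)=(\zeta_+/R)^2$ for $\zeta\le R$, continued by its tangent line for $\zeta>R$. On $\R^N\times\R$ define
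\[
f(x,\zeta)=\max_{(g,c)\in C}\Big\{\ip gx+c-\frac{\|g\|^2}{2\Lambda_0}+\tau(\zeta)B(g)\Big\}.
\]
This function is nonnegative, and it is convex because $B\ge0$. The maximand is concave in $(g,c)$ and strongly concave in $g$. So the maximizing $g$ is unique, and $\nabla f=(g,\tau'(\zeta)B(g))$.

Put $x^*=(-3w,R/2)$, which has norm at most $R$. On $\B(x^*,r)$ with $r\le R/4$, we have $1/16\le\tau\le1$. By \eqref{slack}, the maximand there is at most $r\|g\|-2\tw^*(\|g\|)$. Taking $r=0$ shows that $x^*$ is a solution and $F^*=0$. Since $f\ge0$, \eqref{conj} also shows that the maximizer satisfies $\|g\|\le\tw'(r)$ on $\B(x^*,r)$.

\emph{The profile.} Take two points $(x,\zeta)$ and $(\hat x,\hat\zeta)$ at distance $d$, with maximizers $g$ and $\hat g$. Suppose that both maximands are $\sigma$-strongly concave in $g$ on the segment $[g,\hat g]$. Adding the two optimality inequalities gives
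\[
\sigma\|g-\hat g\|^2\le\ip{g-\hat g}{x-\hat x}+\big(\tau(\zeta)-\tau(\hat\zeta)\big)\big(B(g)-B(\hat g)\big)\le2d\,\|g-\hat g\|,
\]
because $|\tau'|\le2/R$. As $\tau'$ is $2/R^2$-Lipschitz continuous, it follows that
\[
\|\nabla f(x,\zeta)-\nabla f(\hat x,\hat\zeta)\|\le2\|g-\hat g\|+\frac{2d}{R^2}B(g)\le\Big(\frac4\sigma+\frac{\|g\|}{4R}\Big)d.
\]
We may always take $\sigma=1/\Lambda_0$. This gives the global Lipschitz constant $4\Lambda_0+\tilde L(R/4)/16\le L(R/4)$, so \eqref{profile} holds for $r\ge R/4$.

Now let $r\le R/4$. On $\{\|g\|\le\tw'(r)\}$, the function $\tw^*(\|g\|)$ is $1/\tilde L(r)$-strongly convex. Indeed, it agrees there with the conjugate of the radial function that \eqref{omega} associates with the profile $\min\{\tilde L,\tilde L(r)\}$, and that function has an $\tilde L(r)$-Lipschitz gradient. So on $\B(x^*,r)$ we may take $\sigma=1/(16\tilde L(r))$, which gives the constant $65\tilde L(r)=L(r)$.

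\emph{The resisting oracle.} For a matrix $U$ with orthonormal columns $u_1,\dots,u_{N+1}\in\R^{2N+1}$, the function $f(U^T\cdot)$ is again an instance. Choose $u_i$ upon receiving the $i$th query, orthogonal to all queries so far and to the earlier columns. At the end choose $u_{N+1}$ in the same way. The image $(x,\zeta)$ of the $i$th query under $U^T$ then has $\zeta=0$ and $x_j=0$ for $j\ge i$.

At such a point $\nabla f=(g,0)$, and $f(\cdot,0)$ is a Moreau envelope of $\varphi$. Hence $y=x-g/\Lambda_0$ satisfies $g\in\partial\varphi(y)$ and $f(x,0)\ge\varphi(y)$. The point $y$ is $i$-admissible, so $g_j=0$ for $j>i$. The $i$th answer thus depends only on $u_1,\dots,u_i$, and the construction is consistent.
\end{proof}

Condition \eqref{slack} is closed and convex, so it suffices to check it on a set that generates $C$.

\begin{proof}[\textbf{Proof of Theorem \ref{lb-gap}}]
Given $N$, put $a=R/(8\sqrt N)$, $\nu=a/(4N)$, $G=\min\{\tw(a)/a,\ \Lambda_0a/(5N)\}$, and
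\[
\varphi(x)=G\max\Big\{0,\ \max_{j\le N}(x_j+a-j\nu)\Big\}.
\]
Since $G\le\tw'(a)$, \eqref{conj} gives \eqref{slack}. Also $\delta<\nu$. At an $i$-admissible point, the term with index $i$ exceeds $a-(i+1)\nu\ge a/2$, and it exceeds every later term. So Lemma \ref{embed} applies. Each of the first $N$ queries has gap at least $Ga/2$ and gradient norm at least $G/\sqrt N=8Ga/R$. Here
\[
Ga=\min\Big\{\frac1{65}\,\omega\Big(\frac R{8\sqrt N}\Big),\ \frac{L(R/4)R^2}{1600N^2}\Big\}.
\]
By \eqref{scale}, $Ga>2\eps$ whenever $N$ is at most a small constant times the minimum in the theorem. As $\Ng\ge1$, this proves the result.
\end{proof}

The gradient bound in this proof, used with $\eps R$ in place of $\eps$, also gives
\begin{equation}\label{easy}
\Nr(\eps)\ge c_0\min\{\sqrt Q,K\}\qquad\text{with }\Lambda=L(R/4).
\end{equation}

\subsection{Proof of Theorem \ref{lb-res}}\label{pf4}

On the function just used, a method can obtain a small gradient by making many affine pieces active at once. To prevent this, we cover every kink that has a small subgradient by a new piece, which uses a new coordinate. The new pieces form kinks of their own, which are covered in turn. Each generation increases the $\ell_1$ norm of the slopes. By \eqref{slack}, this allows steeper pieces in later generations without violating the profile.

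The main task is to show that the covering pieces can be given enough height while remaining hidden. This rests on the following inequality.

\begin{lemma}\label{envelope}
Let $C$ be a convex set, and let $H:C\to(0,1]$ be such that $\ln H$ is a concave polynomial of degree at most two. Let $\hH$ be the least concave majorant of $H$ on $C$, and let $0<\kappa<1$. Suppose that $b=(1-p)b_0+\sum_{i\ge1}p_ib_i$ is a finite convex combination of points of $C$, with $p=\sum_ip_i\le1/2$. Then
\[
\hH(b)^{1-\kappa}-\sum_ip_i\hH(b_i)^{1-\kappa}\ge(\kappa/4)^{5p}H(b).
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{lin}
A:=\hH(b)-(1-\kappa)\sum_ip_i\hH(b_i)\ge(1-p)(\kappa/2)^{5p}H(b).
\end{equation}
Each $\hH(b_i)$ is the supremum of the averages of $H$ over finite convex representations of $b_i$. Splitting the points $b_i$ accordingly, it suffices to prove \eqref{lin} with $H(b_i)$ in place of $\hH(b_i)$.

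Let $I=\{i\ge1:H(b_i)\ge\kappa H(b)\}$ and $q=\sum_{i\in I}p_i$. If $q=0$, the bound is immediate. Otherwise let $b''=q^{-1}\sum_{i\in I}p_ib_i$, and write $b=(1-q)b'+qb''$ with $b'\in C$. For $t\in[0,1]$ put
\[
b^t=(1-t)b'+tb'',\qquad W(t)=\hH(b^t)-(1-\kappa)t\hH(b''),\qquad v(t)=\ln\frac{H(b^t)}{H(b)}.
\]
The function $W$ is concave and $W(0)\ge H(b')$. Since $\hH(b^t)\ge t\hH(b'')$, we also have $W(t)\ge\kappa H(b^t)$. The polynomial $v$ has degree at most two, $v(q)=0$, and $v(1)\ge\ln\kappa$ by concavity of $\ln H$. Lagrange interpolation at $0,\frac12,1$ therefore gives
\[
(1-2q)v(0)+4q\,v(\tfrac12)=\frac{q(1-2q)}{1-q}\,v(1)\ge q\ln\kappa.
\]
By concavity of $W$, and by Jensen's inequality with weights proportional to $1-2q$ and $4q$,
\begin{align*}
\frac{W(q)}{H(b)}&\ge(1-2q)e^{v(0)}+4q\,e^{v(1/2)+\ln(\kappa/2)}\\
&\ge(1+2q)\exp\frac{5q\ln(\kappa/2)}{1+2q}\ \ge\ (\kappa/2)^{5p}.
\end{align*}
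Finally, since $W(q)\ge\kappa H(b)$,
\[
\hH(b)-(1-\kappa)\sum_ip_iH(b_i)\ge W(q)-(p-q)\kappa H(b)\ge(1-p)W(q).
\]
This proves \eqref{lin}.

Put $y=\hH(b)\in(0,1]$. Concavity gives $A\ge\kappa y$, and Young's inequality gives $\hH(b_i)^{1-\kappa}y^\kappa\le(1-\kappa)\hH(b_i)+\kappa y$. So the left side of the claimed inequality is at least $y^{-\kappa}(A-\kappa py)\ge(1-p)A$. Now use \eqref{lin} and $(1-p)^2\ge2^{-5p}$.
\end{proof}

We now construct the hierarchy. Fix an integer $T\ge1$, a number $m\ge1$, and a continuous convex function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$ and $\Psi(1)=2$. Put $G(d)=\Psi(d+1)-\Psi(d)\ge2$ and
\[
\kappa=\frac1{4T},\qquad\eta=(16T)^{-5m},\qquad\theta_t=\eta^{\kappa t},\qquad\eta_t=\Big(1+\frac tT\Big)\eta.
\]
A \emph{plane} is a triple $b=(g,c,d)\in\R^T_+\times\R\times\R_+$. It represents the affine function $b(z)=\ip gz+c$, and $d$ is its \emph{depth}. Put
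\[
H(b)=\eta^{\|g\|^2+d/m},
\]
and call $b$ \emph{light} if $\|g\|^2+d/m\le1$.

Start with $C_0=\{0\}$. For $t=1,\dots,T$, let $\hH_{t-1}$ be the least concave majorant of $H$ on $C_{t-1}$. Each light plane $b=(g,c,d)\in C_{t-1}$ has a \emph{child}
\[
b^{[t]}=\big(g+G(d)e_t,\ \ c+\theta_t\hH_{t-1}(b)^{1-\kappa}-\eta_t,\ \ d+1\big).
\]
Let $C_t$ be the closed convex hull of $C_{t-1}$ and these children, and let $\varphi_t(z)=\max_{b\in C_t}b(z)$. By induction, $C_t$ is compact, its slopes are supported on the first $t$ coordinates, and
\begin{equation}\label{mass}
\|g\|_1\ge\Psi(d)\qquad\text{on }C_t.
\end{equation}
Indeed, \eqref{mass} passes to children, and to closed convex hulls because $\Psi$ is convex.

\begin{lemma}\label{chain}
Let $\Gamma\ge\max_{C_T}\|g\|$ and $1\le t\le T$. Suppose that $z_t\ge-\eta/(T\Gamma)$ and $z_j\le0$ for all $j>t$. Then $\varphi_T(z)=\varphi_t(z)$. Moreover, every $b\in C_T$ with $b(z)=\varphi_T(z)$ satisfies $\|g\|^2+d/m\ge1/2$.
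\end{lemma}

\begin{proof}
Let $V(b)=\varphi_t(z)+\eta_{t+1}-b(z)$, an affine function of $b$. We prove, for $j=t,\dots,T$:
\begin{itemize}
\item[(A$_j$)] $V(b)\ge\theta_j\hH_{j-1}(b)^{1-\kappa}+(z_j)_+$ for every light $b\in C_{j-1}$;
\item[(B$_j$)] $V(b)\ge\eta_{t+1}$ and $V(b)\ge\theta_jH(b)$ for every $b\in C_j$.
\end{itemize}

\emph{Proof of (A$_t$).} The inequality $b^{[t]}(z)\le\varphi_t(z)$ reads $V(b)\ge\theta_t\hH_{t-1}(b)^{1-\kappa}+G(d)z_t+\eta/T$. Since $2\le G(d)\le\Gamma$, the last two terms sum to at least $(z_t)_+$.

\emph{(A$_j$) implies (B$_j$).} For $j=t$, the first inequality holds by the definition of $\varphi_t$. For $j>t$, it holds on $C_{j-1}$ by (B$_{j-1}$). It also holds for the new children, because (A$_j$) and $z_j\le0$ give $V(b^{[j]})\ge\eta_j\ge\eta_{t+1}$. Hence it holds on $C_j$.

For the second inequality, by continuity it suffices to treat a finite convex combination
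\[
b=(1-p)b_0+\sum_ip_ib_i^{[j]},\qquad p=\sum_ip_i,
\]
with $b_0\in C_{j-1}$ and light $b_i\in C_{j-1}$. If $b$ is not light, then $H(b)<\eta\le V(b)$. So let $b=(g,c,d)$ be light. Then $2p\le g_j\le1$.

Put $\bar b=(1-p)b_0+\sum_ip_ib_i\in C_{j-1}$. Its slope is $g-g_je_j$ and its depth is $d-p$. Thus $\bar b$ is light, and $H(b)\le\eta^{p/m}H(\bar b)=(\kappa/4)^{5p}H(\bar b)$. By (A$_j$), the bound $g_jz_j\le(z_j)_+$ and Lemma \ref{envelope},
\begin{align*}
V(b)&=V(\bar b)-g_jz_j-\sum_ip_i\big(\theta_j\hH_{j-1}(b_i)^{1-\kappa}-\eta_j\big)\\
&\ge\theta_j\Big(\hH_{j-1}(\bar b)^{1-\kappa}-\sum_ip_i\hH_{j-1}(b_i)^{1-\kappa}\Big)\ \ge\ \theta_jH(b).
\end{align*}

\emph{(B$_j$) implies (A$_{j+1}$).} The function $V/\theta_j$ is an affine majorant of $H$ on $C_j$, so $V\ge\theta_j\hH_j$ there. Together with $V\ge\eta$, this gives $V\ge(\theta_j\hH_j)^{1-\kappa}\eta^\kappa\ge\theta_{j+1}\hH_j^{1-\kappa}$. Also $(z_{j+1})_+=0$.

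The first part of (B$_T$) says that $\varphi_T(z)\le\varphi_t(z)$, and the reverse inequality is clear. If $b(z)=\varphi_T(z)$, then $V(b)=\eta_{t+1}\le3\eta$. Since $\theta_T=\eta^{1/4}$, the second part gives $H(b)\le3\eta^{3/4}\le\eta^{1/2}$, which is the last claim.
\end{proof}

It remains to choose $\Psi$ so that the hierarchy fits the given profile.

\begin{proof}[\textbf{Proof of Theorem \ref{lb-res}}]
Write $r=r_{\eps R}$ and put
\[
D=\min\{M/(305\vartheta^2),\ r/s_\eps\},\qquad\text{so that}\qquad KD^2=\min\{KM^2/(305^2\vartheta^4),\ J\}.
\]
If $D<100$, the theorem follows from \eqref{easy}. So assume $D\ge100$. In view of \eqref{easy}, it suffices to prove $\Nr(\eps)\ge KD^2/(2\cdot4000^2)$.

\emph{Parameters.} Put $\rho=r/D\ge s_\eps$ and
\[
a=500\rho,\qquad N_0=\Big(\frac R{8a}\Big)^2=\frac{KD^2}{4000^2},\qquad n_0=\Big\lfloor\Big(\frac{\omega(\rho)}{\eps\rho}\Big)^2\Big\rfloor\ge1,\qquad T=\Big\lfloor\frac{N_0}{n_0}\Big\rfloor.
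\]
Let $X=\omega(r)/(4000\,\omega(\rho))$. Then $X^2\le N_0/n_0\le2X^2$, and $X\ge D^2/4000\ge1$ by \eqref{scale}. Hence $T\ge1$, and $N:=n_0T$ lies in $[N_0/2,N_0]$.

Since $D\le M$, we have $T\le(\omega(r)/\omega(r/M))^2$. Since $M\ge100$, we have $\sqrt Q=Ke^{M/2}\ge KM^2$, and so $T\le KD^2\le\Phi$. Thus $\ln T\le2\vartheta$.

Construct the hierarchy with this $T$, with $m=4D(1+\ln T)$, and with
\[
\Psi(d)=2d\quad(0\le d\le D),\qquad\Psi(d)=2De^{d/D-1}\quad(d\ge D).
\]
Then
\begin{equation}\label{sizes}
\Psi(m/4)=2DT,\qquad\ln(1/\eta)=5m\ln(16T)\le300D\vartheta^2.
\end{equation}

\emph{Slopes.} Put $\gamma=3\eps\sqrt{n_0}\le3\omega(\rho)/\rho$. We show that every child $(g,c,d)$ satisfies
\begin{equation}\label{slopes}
\|g\|\le\Gamma:=3\sqrt T,\qquad\tw^*(\gamma\|g\|)\le a\gamma\|g\|_1.
\end{equation}
If $d\le D$, then $\|g\|\le3$ and $\|g\|_1\ge2$. By \eqref{scale}, $\gamma\|g\|\le9\omega(\rho)/\rho\le\tw'(325\rho)$. So \eqref{conj} gives $\tw^*(\gamma\|g\|)\le975\rho\gamma\le a\gamma\|g\|_1$.

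If $d>D$, then $G(d-1)\le\Psi'(d)=\Psi(d)/D$, and so $\|g\|\le1+G(d-1)\le\frac32\Psi(d)/D$. The parent is light, so \eqref{mass} gives $\Psi(d-1)\le\sqrt T$. Hence $\Psi(d)\le2\sqrt T$ and $\|g\|\le3\sqrt T/D$. It follows that
\[
\gamma\|g\|\le\frac{9\eps\sqrt{N_0}}D=\frac{9\,\omega(r)}{4000\,r}\le\tw'(65r).
\]
By \eqref{conj} and \eqref{mass}, $\tw^*(\gamma\|g\|)\le65r\gamma\|g\|\le98\rho\gamma\Psi(d)\le a\gamma\|g\|_1$. This proves \eqref{slopes}.

Lemma \ref{chain} with $t=1$ and $z=0$ gives $\varphi_T(0)=\varphi_1(0)\le1$. So every child also satisfies $c\le1\le\|g\|_1$. The inequality $c\le\|g\|_1$ and \eqref{slopes} extend to all of $C_T$ by convexity.

\emph{The hard function.} Split the coordinates of $\R^N$ into $T$ consecutive blocks of size $n_0$. With $\nu=\eta/(2n_0T\Gamma)$, put
\[
z_t(x)=\max_{1\le j\le n_0}\{x_{(t-1)n_0+j}/a-j\nu\},\qquad\varphi(x)=\gamma a\,\varphi_T(z(x)).
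\]
Then $\varphi$ is a maximum of affine functions, one for each $(g,c,d)\in C_T$ and each choice of one entry per block. Such a function has a nonnegative slope with Euclidean norm $\gamma\|g\|$ and $\ell_1$ norm $\gamma\|g\|_1$, and its intercept is at most $\gamma ac$. Hence \eqref{slack} holds, and $\delta\le\gamma\Gamma/\Lambda_0$. Using $1/a=8\sqrt{N_0}/R$, $Q=K^2e^M$ and \eqref{sizes}, we obtain
\[
\frac\delta{a\nu}\le\frac{2160\,n_0^{3/2}T^2\sqrt{N_0}}{Q\eta}\le\frac{2160\,N_0^2\sqrt T}{Q\eta}<\frac{D^4\sqrt T}{\eta\,e^M}\le e^{305D\vartheta^2-M}\le1.
\]

Let $y$ be $i$-admissible, with $i=(t-1)n_0+j$ and $1\le j\le n_0$. Since $\delta<a\nu$, entry $j$ of block $t$ exceeds $-(j+1)\nu$, and so it exceeds all later entries of that block. In particular $z_t(y)>-2n_0\nu=-\eta/(T\Gamma)$. Also $z_{t'}(y)<0$ for $t'>t$. These strict inequalities persist near $y$. By Lemma \ref{chain}, $\varphi$ therefore does not depend on the coordinates after $i$ in a neighborhood of $y$. All hypotheses of Lemma \ref{embed} now hold.

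\emph{The gradients.} By the chain rule, a subgradient of $\varphi$ at such a $y$ has blocks $\gamma g_1\pi_1,\dots,\gamma g_T\pi_T$. Here the $\pi_t$ are probability vectors, and $g$ is the slope of a plane $(g,c,d)\in C_T$ that is active at $z(y)$. By Lemma \ref{chain}, either $\|g\|\ge1/2$ or $d\ge m/4$. In the second case, \eqref{mass} and \eqref{sizes} give $\|g\|\ge\Psi(m/4)/\sqrt T\ge1/2$ as well. So the subgradient has norm at least $\gamma/(2\sqrt{n_0})>\eps$.

By Lemma \ref{embed}, every method has an instance on which none of its first $N$ queries is an $\eps$-residual solution. Since $N\ge N_0/2$, the proof is complete.
\end{proof}

\section{Concluding remarks}\label{conclude}

Accelerated bounds such as those of Lu and Mei must involve smoothness at distances comparable to $R$. When the Lipschitz constant there is large, different methods are better, and the complexity is governed by the profile near the solution. In that situation a small residual is provably more expensive than a small gap.

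Several questions remain. We do not know whether the factor $\vartheta^4$ between Theorems \ref{ub-res} and \ref{lb-res} can be removed, and we have proved the lower bounds only for deterministic methods. If $f$ is $\mu$-strongly convex, Theorem \ref{ub-gap} with $\eps=\mu R^2/8$ halves the distance bound and can be restarted, but we do not claim that the resulting sum over scales is optimal. The dependence on the profile is also open for the conically constrained problems treated in \cite{LM}.

\end{document}
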